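# Goh and Legendre–Clebsch conditions for Lipschitz control systems: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angrisani and Rampazzo stated a maximum principle with Goh and Legendre–Clebsch conditions, written with set-valued Lie brackets, for control-affine systems with locally Lipschitz data. We show that this theorem is false as stated: each of its three higher order conditions fails for a planar system. Under the same hypotheses we prove a corrected theorem, with a sharp inequality in place of the Goh condition. Apart from a sign in the step 3 condition, the original statement is recovered in full for scalar controls, for unconstrained controls, and for $C^1$ vector fields. The proof is self-contained and rests on one differential identity and one application of Brouwer's theorem.

## 1. Introduction

### 1.1. The problem and the main result

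We consider the problem

$$
(P)\qquad \min \Psi(x(T)),\qquad \dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\qquad x(0)=\hat x,\quad x(T)\in\mathfrak T .
$$

The controls belong to $L^\infty([0,T],U)$, the sets $U\subseteq\mathbb R^m$ and $\mathfrak T\subseteq\mathbb R^n$ are arbitrary, and $f,g_1,\dots,g_m,\Psi$ are locally Lipschitz.

For smooth data, a minimizer $(\bar u,\bar x)$ with $\bar u$ interior to $U$ satisfies the Goh and Legendre–Clebsch conditions [1, 5, 7]. These involve the brackets $[X,Y]=DY\,X-DX\,Y$. For Lipschitz fields, Rampazzo and Sussmann [10, 11] introduced the compact convex set

$$
[X,Y]_{\rm set}(x):=\operatorname{co}\Big\{\lim_k\,[X,Y](x_k):\ x_k\to x,\ X\text{ and }Y\text{ differentiable at }x_k\Big\}.
$$

Angrisani and Rampazzo used it in [2] to obtain a Goh condition for unbounded controls. The main theorem of [3] (Theorem 2.2 of the arXiv text, to which we refer throughout) treats an arbitrary $U$. It asserts that, if $\bar u(t)\in\operatorname{int}U$ a.e., some multiplier $p$ of the nonsmooth maximum principle satisfies, for a.e. $t$,

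$$
\begin{aligned}
&\text{(Goh)}&&0\in p(t)\cdot[g_j,g_i]_{\rm set}(\bar x(t)),\\
&\text{(LC2)}&&0\in p(t)\cdot[f,g_i]_{\rm set}(\bar x(t)),\\
&\text{(LC3)}&&\min\, p(t)\cdot[g,[f,g]]_{\rm set}(\bar x(t))\le 0 .
\end{aligned}
$$

In (LC3) one assumes that $m=1$ and that $f$ and $g:=g_1$ are $C^{1,1}$ near $\bar x(t)$. Since $g$ is then $C^1$, the step 3 bracket of [3] equals

$$
[g,[f,g]]_{\rm set}(x)=\partial^C[f,g](x)\,g(x)-Dg(x)\,[f,g](x),
$$

where $\partial^C$ is Clarke's generalized Jacobian.

**This statement cannot be proved at full strength, because it is false.** Condition (LC3) has the wrong sign for a maximized Hamiltonian. More seriously, (Goh) and (LC2) can fail when $m\ge2$ and $U$ is bounded. A control oscillation of duration $h$ produces a bracket displacement of order $h^2$, and a corner of the reference vector field produces a displacement of the same order, which may cancel it.

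Theorem 2.2 below accounts for this effect. It needs no additional hypothesis, and it identifies three cases in which (Goh) and (LC2) hold unchanged.

The proof in [3] uses the calculus of Quasi Differential Quotients, a set-separation theorem for multicones, product expansions of flows, and a Lusin-type argument. None of these is needed here. All brackets come from the identity (4.2), and the multiplier is the normalized error by which a perturbed trajectory misses its goal.

Several ingredients are classical:

- Identity (4.2) is Goh's transformation [5] applied along a segment of controls.
- Mollification combined with a fixed point argument goes back to Warga [13], and mollification is applied to brackets in [2, 11].
- Our variations are of the kind studied by Krener [7] and Sussmann [12].
- Normalized residuals serve as multipliers in McShane's penalty proof [8].
- We use Brouwer's theorem in the form of the Hartman–Stampacchia lemma [6].

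### 1.2. Organization of the paper

Section 2 contains the corrected theorem and the counterexamples. Section 3 recalls the approximating multicones and proves a lemma on mollification. Section 4 contains the proof, and Section 5 an extension.

## 2. The main result

A *process* is a control $u\in L^\infty([0,T],U)$ together with its trajectory $x$ issuing from $\hat x$. It is *feasible* if $x(T)\in\mathfrak T$.

**Definition 2.1.** A feasible process $(\bar u,\bar x)$ is a *local $L^1$ minimizer* if $\Psi(\bar x(T))\le\Psi(x(T))$ for every feasible process with $\|x-\bar x\|_{C^0}+\|u-\bar u\|_1$ sufficiently small.

We write

$$
G_y:=\sum_i y^ig_i,\qquad F_u:=f+G_u,\qquad H(x,p,u):=p\cdot F_u(x).
$$

The polar of a cone $C$ is $C^\perp:=\{\xi:\xi\cdot c\le0\ \ \forall c\in C\}$. Given $\bar u$, let $I:=\{t:\bar u(t)\in\operatorname{int}U\}$, and for $t\in I$ set

$$
r(t):=\sup\{r>0:\ \bar u(t)+[-r,r]^m\subseteq U\}\in(0,+\infty].
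$$

The singularity hypothesis of [3] says that $I$ has full measure. QDQ-approximating multicones are recalled in Definition 3.1.

**Theorem 2.2.** *Let $f,g_1,\dots,g_m,\Psi$ be locally Lipschitz, let $(\bar u,\bar x)$ be a local $L^1$ minimizer of $(P)$, and let $\mathfrak C$ be a QDQ-approximating multicone to $\mathfrak T$ at $\bar x(T)$. Then there are $p\in AC([0,T],(\mathbb R^n)^*)$ and $\lambda\ge0$ with the following properties.*

**i)** (Non-triviality) $(p,\lambda)\ne0$.

**ii)** (Adjoint inclusion) $\dot p(t)\in-\partial_x^CH(\bar x(t),p(t),\bar u(t))$ *for a.e. $t$.*

**iii)** (Transversality) $p(T)\in-\lambda\,\partial^C\Psi(\bar x(T))-\mathcal T^\perp$ *for some $\mathcal T\in\mathfrak C$.*

**iv)** (Maximization) $H(\bar x(t),p(t),\bar u(t))=\max_{u\in U}H(\bar x(t),p(t),u)$ *for a.e. $t$.*

*Moreover, the following hold for a.e. $t\in I$ and all $i,j$, with all brackets evaluated at $\bar x(t)$.*

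**v)** (Goh inequality) *If $d_i(t)$ denotes the length of the interval $p(t)\cdot[F_{\bar u(t)},g_i]_{\rm set}$, then*

$$
\operatorname{dist}\big(0,\ p(t)\cdot[g_j,g_i]_{\rm set}\big)\le\frac{d_i(t)+d_j(t)}{2r(t)} .
$$

**vi)** (Legendre–Clebsch condition of step 2) $0\in p(t)\cdot[F_{\bar u(t)},g_i]_{\rm set}$.

**vii)** (Legendre–Clebsch condition of step 3) *If $m=1$ and $f,g$ are $C^{1,1}$ near $\bar x(t)$, then the inclusion in* ii) *is an equation at $t$, and*

$$
\max\, p(t)\cdot[g,[f,g]]_{\rm set}\ge0 .
$$

**viii)** (Original conditions) (Goh) *and* (LC2) *hold at $t$ in each of these cases:* (a) $m=1$; (b) $U=\mathbb R^m$; (c) *$f,g_1,\dots,g_m$ are $C^1$ near $\bar x(t)$.*

Conditions i)–iv) are those of [3], except that iii) is slightly stronger: there, $\mathcal T^\perp$ is replaced by the closure of the union of all these polars.

### 2.1. Two counterexamples

In both examples we take

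$$
x=(x_1,x_2),\qquad \hat x=0,\qquad \Psi(x)=x_2,\qquad \mathfrak T=\mathbb R^2,\qquad \mathfrak C=\{\mathbb R^2\},
$$

and the dynamics does not depend on $x_2$. Either form of iii) gives $p(T)=(0,-\lambda)$, so $p_2\equiv-\lambda$ by ii). If $\lambda=0$, then $p\equiv0$ by ii) and Gronwall's lemma. Hence every multiplier satisfying i)–iii) has $p_2\equiv-\lambda<0$.

**Example 2.3** (failure of (LC3)). Let $U=[-1,1]$, $f=(x_1)^2\partial_2$ and $g=\partial_1$. Since $\dot x_2\ge0$, the process $\bar u\equiv0$, $\bar x\equiv0$ is a global minimizer. We have $[f,g]=-2x_1\partial_2$ and $[g,[f,g]]=-2\partial_2$. Therefore, for every $t$,

$$
p(t)\cdot[g,[f,g]]=2\lambda>0 .
$$

The same example applies to the step 3 condition in [4, Theorem 2.3]. The sign in vii) is the classical one [1, Chapter 20].

**Example 2.4** (failure of (Goh) and (LC2)). Let

$$
U=[-1,1]\times[1,3],\qquad f=(|x_1|-2x_1)\partial_2,\qquad g_1=\partial_1,\qquad g_2=x_1\partial_2 .
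$$

Every trajectory satisfies $\dot x_2=|x_1|+(u^2-2)x_1\ge0$. So $\bar u\equiv(0,2)\in\operatorname{int}U$, $\bar x\equiv0$ is a global minimizer. For every $t$, however,

$$
p(t)\cdot[g_1,g_2]_{\rm set}(0)=\{-\lambda\},\qquad p(t)\cdot[f,g_1]_{\rm set}(0)=[-3\lambda,-\lambda],
$$

and neither set contains $0$.

Here $F_{\bar u}=|x_1|\partial_2$, so $d_1=2\lambda$, $d_2=0$ and $r=1$. Equality holds in v), and its constant is therefore optimal.

**Remark 2.5.** The argument of [3] applies a smooth expansion to mollified fields, and lets the mollification radius vanish together with the variation. The remainder of that expansion is not uniform in the radius. Indeed, in Example 2.4 no variation moves the state in the direction $[g_2,g_1]=-\partial_2$.

## 3. Quasi Differential Quotients and mollification

Of the theory of Quasi Differential Quotients [9] we need only the following definition, which spells out the one in [3]. We write $B_\delta$ for the open ball of radius $\delta$ about $0$.

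**Definition 3.1.** A *QDQ-approximating multicone* to $\mathfrak T$ at $\bar x(T)$ is a family $\mathfrak C=\{L\Gamma:L\in\Lambda\}$, where $\Gamma\subseteq\mathbb R^{n_0}$ is a convex cone containing $0$ and $\Lambda$ is a compact set of linear maps $\mathbb R^{n_0}\to\mathbb R^n$, with the following property. For every small $\delta>0$ there are continuous maps $L_\delta,R_\delta$ on $\Gamma\cap B_\delta$ such that

$$
\bar x(T)+L_\delta(\gamma)\gamma+R_\delta(\gamma)\in\mathfrak T ,
$$

and $\operatorname{dist}(L_\delta(\gamma),\Lambda)=o(1)$, $R_\delta(\gamma)=o(\delta)$ as $\delta\to0$, uniformly in $\gamma$.

Let $X^\eta$ be the convolution of $X$ with a standard mollifier supported in $\overline B_\eta$. If $X$ is Lipschitz, then $X^\eta-X=O(\eta)$, and $X^\eta$ has the same Lipschitz bound.

**Lemma 3.2.** *Let $X,Y$ be Lipschitz near $x$. As $z,z'\to x$ and $\eta\to0$,*

$$
\operatorname{dist}\big(DX^\eta(z),\partial^CX(x)\big)\to0,\qquad \operatorname{dist}\big([X^\eta,Y^\eta](z),[X,Y]_{\rm set}(x)\big)\to0,
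$$

$$
\operatorname{dist}\big(X(z')-X(z),\ \partial^CX(x)(z'-z)\big)=o(|z'-z|).
$$

*The assertions involving $X$ alone also hold for scalar functions.*

*Proof.* Fix $\varepsilon>0$. By boundedness and the definitions, the values of $DX$ and $[X,Y]$ near $x$ lie in the closed $\varepsilon$-neighbourhoods of $\partial^CX(x)$ and $[X,Y]_{\rm set}(x)$. These neighbourhoods are convex, so they also contain the averages $(DX)^\eta(z)=DX^\eta(z)$ and $[X,Y]^\eta(z)$.

In the integral defining $[X,Y]^\eta(z)$, replace the undifferentiated factors $X,Y$ by $X^\eta(z),Y^\eta(z)$. This costs $O(\eta)$ and gives $[X^\eta,Y^\eta](z)$.

For the last assertion, integrate $DX^\eta$ along the segment from $z$ to $z'$ and let $\eta\to0$. ∎

We also use the following fact, which follows by comparing support functions. For a compact convex set $K$, a function $c\ge0$ and a probability measure,

$$
\operatorname{dist}(\varphi,cK)\le\varepsilon\ \text{ a.e.}\quad\Longrightarrow\quad \operatorname{dist}\Big(\int\varphi,\ \Big(\int c\Big)K\Big)\le\varepsilon. \tag{3.1}
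$$

## 4. Proof of Theorem 2.2

Multiply the data by a smooth cutoff equal to $1$ near $\bar x([0,T])$. This changes neither the hypotheses nor the conclusions, so we assume that $f,g_i,\Psi$ are bounded and globally Lipschitz. By Gronwall's lemma, uniformly bounded controls then determine their trajectories continuously from $L^1$ to $C^0$.

### 4.1. Variations

**Definition 4.1.** Let $t\in[0,T)$ and let $K\subset\mathbb R^n$ be nonempty, compact and convex. The pair $(t,K)$ is a *variation* if there are an order $q\in\{1,2,3\}$ and processes $(u_h,x_h)$, defined for small $h>0$, such that:

- $u_h=\bar u$ outside $[t,t+h]$;
- $h\mapsto u_h$ is bounded in $L^\infty$ and continuous in $L^1$;
- $v(h):=h^{-q}\big(x_h(t+h)-\bar x(t+h)\big)$ satisfies $\operatorname{dist}(v(h),K)\to0$ as $h\to0$.

Note that $v$ is continuous for $h>0$. The theorem will follow from a list of variations and the following multiplier rule, proved in Sections 4.3 and 4.4.

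**Proposition 4.2.** *There are $(p,\lambda)$ satisfying* i)–iii) *and a countable set $Z\subset[0,T]$ such that*

$$
\min\,p(t)\cdot K\le0\qquad\text{for every variation }(t,K)\text{ with }t\notin Z. \tag{4.1}
$$

### 4.2. Set-valued Lie brackets as variations

Fix a Lebesgue point $t\in(0,T)$ of $\bar u$ with $a:=\bar u(t)\in U$. Put $x_*:=\bar x(t)$. In this subsection all set-valued brackets are evaluated at $x_*$.

We rescale $[t,t+h]$ to $[0,1]$. For a bounded measurable $w:[0,1]\to\mathbb R^m$, let $E_h(w):=z(1)$, where

$$
z'=hF_{w(\tau)}(z),\qquad z(0)=x_* .
$$

The rescaled reference control $\bar w_h(\tau):=\bar u(t+h\tau)$ is $L^1$-continuous in $h$ and tends to $a$ in $L^1$. Any bounded, $L^1$-continuous family of $U$-valued maps $w_h$ defines controls $u_h(t+h\tau):=w_h(\tau)$ with the first two properties of Definition 4.1. For these controls,

$$
v(h)=h^{-q}\big(E_h(w_h)-E_h(\bar w_h)\big).
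$$

The choice $w_h\equiv u\in U$, $q=1$, gives the usual *needle variation* $\big(t,\{F_u(x_*)-F_a(x_*)\}\big)$.

A *loop* is a Lipschitz map $y:[0,1]\to\mathbb R^m$ with $y(0)=y(1)=0$.

**Lemma 4.3.** *Let $w$ be bounded and let $y$ be a loop. For $\sigma\in[0,1]$, let $z_\sigma$ be the rescaled trajectory of $w_\sigma:=w+\sigma y'$.*

*If the fields are $C^1$ near $x_*$ and $h$ is small, then $\zeta_\sigma:=\partial_\sigma z_\sigma-hG_y(z_\sigma)$ satisfies*

$$
\zeta_\sigma'=h\,DF_{w_\sigma}(z_\sigma)\,\zeta_\sigma+h^2[G_y,F_{w_\sigma}](z_\sigma),\qquad \zeta_\sigma(0)=0, \tag{4.2}
$$

*and $E_h(w+y')-E_h(w)=\int_0^1\zeta_\sigma(1)\,d\sigma$.*

*For Lipschitz fields, with $\eta=h^2$,*

$$
E_h(w+y')-E_h(w)=h^2\int_0^1\!\!\int_0^1[G^\eta_{y(\tau)},F^\eta_{w_\sigma(\tau)}]\big(z^\eta_\sigma(\tau)\big)\,d\tau\,d\sigma+O(h^3), \tag{4.3}
$$

*where $z^\eta_\sigma=x_*+O(h)$ is the trajectory of the mollified system. The constants depend only on the data and on bounds for $w$ and $y'$.*

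*Proof.* We have

$$
(\partial_\sigma z_\sigma)'=hDF_{w_\sigma}\partial_\sigma z_\sigma+hG_{y'},\qquad \big(hG_y(z_\sigma)\big)'=hG_{y'}+h^2DG_y\,F_{w_\sigma}.
$$

Subtracting gives (4.2). Since $y(1)=0$, we have $\zeta_\sigma(1)=\partial_\sigma z_\sigma(1)$, which gives the formula for the difference of endpoints.

For Lipschitz fields, apply this to the mollified system. Mollification changes $E_h$ by $O(h\eta)=O(h^3)$. Gronwall's lemma gives $\zeta_\sigma=O(h^2)$, with a constant involving only sup and Lipschitz bounds. So the first term on the right of (4.2) is $O(h^3)$, and (4.3) follows. ∎

Assume now that $t\in I$. The control $\bar u$ may approach $\partial U$ at times arbitrarily close to $t$, so we regularize it before perturbing it.

Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto the polynomials of degree at most $2$, applied componentwise. It is continuous from $L^1$ to $C^0$, so $\Pi\bar w_h\to a$ uniformly. Given a loop $y$ with $\max_k\|(y^k)'\|_\infty<r(t)$, set

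$$
w_h:=\Pi\bar w_h+y',\qquad y_h(\tau):=\int_0^\tau(w_h-\bar w_h). \tag{4.4}
$$

For small $h$, the family $w_h$ is $U$-valued, bounded and $L^1$-continuous. Each $y_h$ is a loop, and $w_h=\bar w_h+y_h'$. Moreover $y_h'\to y'$ boundedly in $L^1$, so $y_h\to y$ uniformly.

**Lemma 4.4.** *Let $S_i:=[g_i,F_a]_{\rm set}$. Each of the following sets $K$ gives a variation $(t,K)$, where $c$ denotes a suitable positive number.*

1. *$K=cS_i$ and $K=-cS_i$.*
2. *For $i\ne j$, $0<r<r(t)$ and any integer $M\ge1$,*
$$K=c\big((M+1)S_i-MS_i+MS_j-MS_j+2Mr\,[g_i,g_j]_{\rm set}\big),$$
*the sums and differences being those of sets.*
3. *If $U=\mathbb R^m$: $K=B+R\,[g_i,f]_{\rm set}$ for any $R\in\mathbb R$, where $B$ is a closed ball independent of $R$.*

*Proof.* Take $q=2$, use the controls (4.4), and apply (4.3) to $\bar w_h$ and $y_h$. The brackets of the mollified fields are uniformly bounded. Hence, in the coefficients, we may replace $\bar w_h,y_h,y_h'$ by $a,y,y'$ at a cost $o(1)$:

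$$
v(h)=\iint\Big(\sum_k y^k[g_k^\eta,F_a^\eta]+\sigma\sum_{k<l}\big(y^k(y^l)'-y^l(y^k)'\big)[g_k^\eta,g_l^\eta]\Big)(z_\sigma^\eta)\,d\tau\,d\sigma+o(1).
$$

Split each coefficient into its positive and negative parts. By Lemma 3.2 and (3.1), each resulting term approaches the corresponding set-valued bracket multiplied by the integral of its coefficient.

For 1, take $y=\pm\beta\,\mathbf e_i$, where $\beta\ge0$ is a nonzero scalar loop with small derivative.

For 2, let $\ell:=4M+2$. Let $\hat y:[0,\ell]\to\mathbb R^m$ be the piecewise linear path which, at the integer times, visits $0$, then $\mathbf e_i$, then $M$ times the cycle $\mathbf e_j,-\mathbf e_i,-\mathbf e_j,\mathbf e_i$, and finally $0$. Then

$$
\int(\hat y^i)^+=M+1,\qquad \int(\hat y^i)^-=\int(\hat y^j)^+=\int(\hat y^j)^-=M .
$$

The function $\hat y^i(\hat y^j)'-\hat y^j(\hat y^i)'$ vanishes on the first and last segments and equals $1$ on the other $4M$. The loop $y(\tau):=(r/\ell)\,\hat y(\ell\tau)$ therefore gives 2, with $c=r/\ell^2$.

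For 3, we use different controls. Let $\tilde w_h$ equal $0$ on $[0,\frac12]$ and $2\int_0^1\bar w_h$ on $(\frac12,1]$. It has the same mean as $\bar w_h$, so (4.3) puts $h^{-2}(E_h(\tilde w_h)-E_h(\bar w_h))$ in a fixed ball $B$.

Take a scalar loop $\beta\ge0$ supported in $[0,\frac12]$ with $\int\beta=1$, and set $w_h:=\tilde w_h+R\beta'\mathbf e_i$. Apply (4.3) to $\tilde w_h$ and the loop $R\beta\,\mathbf e_i$. Since $\beta\tilde w_h=0$, the integrand is $R\beta\,[g_i^\eta,f^\eta]$. So $h^{-2}(E_h(w_h)-E_h(\tilde w_h))$ approaches $R\,[g_i,f]_{\rm set}$. Adding the two differences proves 3. ∎

**Lemma 4.5.** *Let $m=1$, let $f,g$ be $C^{1,1}$ near $x_*$, and put $b:=[g,f]$. If $b\circ\bar x$ is differentiable at $t$, then $\big(t,-c\,[g,[f,g]]_{\rm set}\big)$ is a variation for some $c>0$.*

*Proof.* In (4.4), let $y'$ be a small nonzero multiple of the cubic Legendre polynomial on $[0,1]$. Then $y'$ and $y_h'$ are orthogonal to $1,\tau,\tau^2$. Integrating by parts, $y$ and $y_h$ are orthogonal to $1$ and $\tau$. With $Y(\tau):=\int_0^\tau y$ and $\kappa:=\int_0^1y^2>0$, it follows that

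$$
\int_0^1Y=0,\qquad \int_0^1Yy'=-\kappa .
$$

Apply (4.2) to $\bar w_h$ and $y_h$, noting that $[G_{y_h},F_{w_\sigma}]=y_hb$ and $z_0(\tau)=\bar x(t+h\tau)$. Uniformly in $\sigma$ and $\tau$, we obtain

$$
\zeta_\sigma=h^2Y\,b(x_*)+o(h^2),\qquad z_\sigma-z_0=\sigma h\,y\,g(x_*)+o(h),
$$

the second relation coming from $\partial_\sigma z_\sigma=hy_hg(z_\sigma)+\zeta_\sigma$. Integrating (4.2) gives

$$
\zeta_\sigma(1)=h\int_0^1DF_{w_\sigma}(z_\sigma)\zeta_\sigma+h^2\int_0^1y_h\,b(z_0)+h^2\int_0^1y_h\big(b(z_\sigma)-b(z_0)\big).
$$

The first term equals

$$
h^3\int_0^1Y\,\big(DF_a(x_*)+\sigma y'Dg(x_*)\big)b(x_*)+o(h^3)=-\sigma\kappa h^3Dg(x_*)b(x_*)+o(h^3).
$$

The second term is $o(h^3)$, because $b(z_0(\tau))$ is affine in $\tau$ up to $o(h)$.

In the third term, by Lemma 3.2, the integrand lies within $o(h)$ of $\sigma h\,y^2\,\partial^Cb(x_*)g(x_*)$. By (3.1), this term lies within $o(h^3)$ of $\sigma\kappa h^3\,\partial^Cb(x_*)g(x_*)$.

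Integrate in $\sigma$ and use (3.1) once more. With $q=3$, the vector $v(h)$ approaches

$$
\tfrac\kappa2\big(\partial^Cb(x_*)g(x_*)-Dg(x_*)b(x_*)\big)=-\tfrac\kappa2\,[g,[f,g]]_{\rm set}. \qquad ∎
$$

### 4.3. Finitely many variations

**Lemma 4.6.** *Let $(t_k,K_k)$, $1\le k\le N$, be variations at distinct times. Let $\gamma_1,\dots,\gamma_N\in\Gamma\cap B_1$ and $\varepsilon>0$. Then there are a unit covector $(\xi,\lambda)$ with $\lambda\ge0$, a covector $\omega$, a linear map $L$, and a solution of*

$$
\dot p=-pA(s),\qquad p(T)=-\xi-\lambda\omega, \tag{4.5}
$$

*where $A$ is measurable, such that*

$$
A(s)\in\overline{\operatorname{co}}\,\{DF_{\bar u(s)}(z):|z-\bar x(s)|<\varepsilon\}\quad\text{a.e.},
$$

$$
\operatorname{dist}(\omega,\partial^C\Psi(\bar x(T)))\le\varepsilon,\qquad \operatorname{dist}(L,\Lambda)\le\varepsilon,
$$

$$
\min\,p(t_k)\cdot K_k\le\varepsilon,\qquad \xi L\gamma_k\le\varepsilon\qquad(1\le k\le N).
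$$

*Proof.* For small $\delta>0$, let $\nu=(\theta,\gamma)$ range over the compact convex set

$$
Q:=[\delta,1]^N\times\operatorname{co}\{0,\gamma_1,\dots,\gamma_N\}.
$$

All estimates below refer to $\delta\to0$ and are uniform on $Q$.

*The perturbed trajectory.* Let $q_k$ be the order of the $k$-th variation, and put $h_k:=(\delta\theta_k)^{1/q_k}$. The intervals $J_k:=[t_k,t_k+h_k]$ are disjoint for small $\delta$. Use the $k$-th varied control, with parameter $h_k$, on $J_k$, and use $\bar u$ elsewhere. Let $x_\theta$ be the resulting trajectory and $\Delta:=x_\theta-\bar x$. The control tends to $\bar u$ in $L^1$, and $\|\Delta\|_{C^0}=o(1)$.

Let $v_k$ be the vector $v(h_k)$ of the $k$-th variation, so that $\operatorname{dist}(v_k,K_k)=o(1)$. On $J_k$, the trajectory $x_\theta$ and the trajectory of that single variation have the same control, and their initial points differ by $\Delta(t_k)$. Hence

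$$
\Delta(t_k+h_k)=\Delta(t_k)+\delta\theta_kv_k+O\big(h_k|\Delta(t_k)|\big). \tag{4.6}
$$

Applying (4.6) and Gronwall's lemma alternately shows that $\Delta=O(\delta)$ outside the interiors of the $J_k$.

With $\eta:=\delta^2$, define

$$
A(s):=\int_0^1DF^\eta_{\bar u(s)}\big(\bar x(s)+\sigma\Delta(s)\big)d\sigma,\qquad \omega:=\int_0^1D\Psi^\eta\big(\bar x(T)+\sigma\Delta(T)\big)d\sigma .
$$

These are bounded independently of $\delta$, and

$$
\dot\Delta=A\Delta+O(\delta^2)\ \text{ outside }\bigcup_kJ_k,\qquad \Psi(x_\theta(T))-\Psi(\bar x(T))=\omega\Delta(T)+O(\delta^2). \tag{4.7}
$$

*The multiplier.* Put $L:=L_\delta(\delta\gamma)$ and $\phi:=\bar x(T)+\delta L\gamma+R_\delta(\delta\gamma)$, so that $\phi\in\mathfrak T$. Consider the error

$$
e:=\Big(x_\theta(T)-\phi,\ \big(\Psi(x_\theta(T))-\Psi(\bar x(T))+\delta^2\big)^+\Big).
$$

It never vanishes for small $\delta$. Indeed, if its first component is zero, the process is feasible, and minimality makes the second component at least $\delta^2$.

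Set $(\xi,\lambda):=e/|e|$, define $p$ by (4.5), and let

$$
V(\nu):=\big(p(t_1)v_1,\dots,p(t_N)v_N,\ \xi L\big).
$$

For fixed $\delta$, every object just defined depends continuously on $\nu\in Q$. Moreover $p$, $\dot p$ and $V$ are bounded independently of $\delta$.

By (4.7), $(p\Delta)^{\textstyle\cdot}=O(\delta^2)$ outside the $J_k$. By (4.6), $p\Delta$ changes across $J_k$ by $\delta\theta_k\,p(t_k)v_k+o(\delta)$. Since $\Delta(0)=0$,

$$
p(T)\Delta(T)=\delta\sum_k\theta_k\,p(t_k)v_k+o(\delta).
$$

Since $\lambda=0$ whenever the positive part in $e$ vanishes, we obtain

$$
\begin{aligned}
0<|e|&=\xi\big(x_\theta(T)-\phi\big)+\lambda\big(\Psi(x_\theta(T))-\Psi(\bar x(T))+\delta^2\big)\\
&=-p(T)\Delta(T)-\delta\,\xi L\gamma+o(\delta)\\
&=-\delta\,V(\nu)\cdot\nu+o(\delta).
\end{aligned}
$$

Thus $V(\nu)\cdot\nu\le o(1)$ throughout $Q$.

*The fixed point.* Let $\pi_Q$ be the nearest-point projection onto $Q$. By Brouwer's theorem, the map $\nu\mapsto\pi_Q(\nu+V(\nu))$ has a fixed point $\nu$. The characterization of the projection gives

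$$
V(\nu)\cdot\nu'\le V(\nu)\cdot\nu\le o(1)\qquad\text{for all }\nu'\in Q .
$$

First choose $\nu'=(\theta',0)$, with $\theta'_k=1$ and all other entries equal to $\delta$. This gives $p(t_k)v_k\le o(1)$. Next choose $\nu'=((\delta,\dots,\delta),\gamma_k)$. This gives $\xi L\gamma_k\le o(1)$.

The conditions on $A$, $\omega$ and $L$ hold for small $\delta$ by construction, Lemma 3.2 and Definition 3.1. ∎

### 4.4. Infinitely many variations

*Proof of Proposition 4.2.* The pairs $(t,K)$ form a separable metric space, with the Hausdorff distance on the second factor. Fix a countable base of this space. Call a basic open set *rich* if the variations it contains occur at infinitely many times. Let $Z$ be the set of times of the variations that lie in some basic set that is not rich. Then $Z$ is countable.

Rich sets exist, because needle variations exist at almost every time. List them as $O_1,O_2,\dots$, allowing repetitions, and choose variations $(t_k,K_k)\in O_k$ with pairwise distinct times. If $(t,K)$ is a variation with $t\notin Z$, all its basic neighbourhoods are rich. So it belongs to the closure of $\{(t_k,K_k)\}_k$.

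Choose also a dense sequence $(\gamma_k)$ in $\Gamma\cap B_1$. Apply Lemma 4.6 to the first $N$ terms of both sequences, with $\varepsilon=1/N$, and index the results by $N$.

The $p_N$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $p_N\to p$ uniformly, $\dot p_N\rightharpoonup\dot p$ in $L^2$, and $(\xi_N,\lambda_N,\omega_N,L_N)\to(\xi,\lambda,\omega,L)$. In the limit,

$$
|(\xi,\lambda)|=1,\qquad \lambda\ge0,\qquad \omega\in\partial^C\Psi(\bar x(T)),\qquad L\in\Lambda,\qquad p(T)=-\xi-\lambda\omega .
$$

This gives i). Since $\xi L\gamma_k\le0$ for all $k$, we have $\xi\in(L\Gamma)^\perp$, which gives iii).

For a.e. $s$, the covector $p(s)A_N(s)$ lies in the closed convex hull of the gradients of $H(\cdot,p(s),\bar u(s))$ at points within $1/N$ of $\bar x(s)$. Hence the distance from $-\dot p_N(s)$ to the compact convex set $\partial^C_xH(\bar x(s),p(s),\bar u(s))$ tends to $0$. By Mazur's lemma, convex combinations of tails of $(\dot p_N)$ converge a.e. to $\dot p$. This gives ii).

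Finally, $\min p(t_k)\cdot K_k\le0$ for every $k$. The function $(t,K)\mapsto\min p(t)\cdot K$ is continuous, so (4.1) follows. ∎

### 4.5. Conclusion of the proof

Take $(p,\lambda)$ and $Z$ from Proposition 4.2. Let $t\in(0,T)\setminus Z$ be a Lebesgue point of $\bar u$ with $\bar u(t)\in U$. Applying (4.1) to the needle variations gives iv). Suppose now that $t\in I$, and write $p=p(t)$.

**Condition vi).** By Lemma 4.4(1), $\min p\cdot S_i\le0\le\max p\cdot S_i$. Since $p\cdot S_i$ is an interval, it contains $0$.

**Condition v).** The case $i=j$ is trivial. For $i\neq j$, Lemma 4.4(2) gives

$$
\min p\cdot S_i-M\big(d_i(t)+d_j(t)\big)+2Mr\,\min p\cdot[g_i,g_j]_{\rm set}\le0 .
$$

Divide by $2Mr$, let $M\to\infty$, and then let $r\uparrow r(t)$. This yields

$$
\min p\cdot[g_i,g_j]_{\rm set}\le\frac{d_i(t)+d_j(t)}{2r(t)} .
$$

Exchanging $i$ and $j$ gives the same bound for $-\max p\cdot[g_i,g_j]_{\rm set}$. The two bounds together are v).

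**Condition vii).** The set of times at which $f,g$ are $C^{1,1}$ near $\bar x(t)$ is open. On this set $\partial_x^CH$ is a singleton, and $[g,f]\circ\bar x$ is locally Lipschitz, hence differentiable a.e. Lemma 4.5 and (4.1) give vii).

**Condition viii).**

(a) If $m=1$, then $[g,g]_{\rm set}=\{0\}$ and $[f+\bar u(t)g,g]_{\rm set}=[f,g]_{\rm set}$. So (Goh) is trivial and vi) is (LC2).

(b) If $U=\mathbb R^m$, then $r(t)=+\infty$ and v) is (Goh). Lemma 4.4(3) gives $\min p\cdot B+\min\big(R\,p\cdot[g_i,f]_{\rm set}\big)\le0$ for every $R$. Dividing by $|R|$ and letting $R\to\pm\infty$ gives (LC2).

(c) If the fields are $C^1$ near $\bar x(t)$, all step 2 brackets are singletons. Then $d_i(t)=0$ and v) is (Goh). Combining it with vi),

$$
p\cdot[f,g_i]=p\cdot[F_{\bar u(t)},g_i]-\sum_j\bar u^j(t)\,p\cdot[g_j,g_i]=0 .
$$

This completes the proof of Theorem 2.2. ∎

## 5. A generalization

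Proposition 4.2 makes no use of the interior of $U$, so the same multiplier serves for any further variation in the sense of Definition 4.1.

For instance, let $U=U_1\times U_2$ with $U_1\subseteq\mathbb R^{m_1}$ and $U_2$ arbitrary. In (4.4), apply $\Pi$ and add $y'$ in the first $m_1$ components only, leaving the others unchanged. The proof of Lemma 4.4(1)–(2) is unaffected. Hence v) and vi) hold for $i,j\le m_1$ at almost every time at which $(\bar u^1,\dots,\bar u^{m_1})(t)\in\operatorname{int}U_1$, with $r(t)$ computed in $U_1$.
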